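# Classification over Barron's Class in Fixed Polynomial Time: The Rate Exponent (log d)/d and Its Optimal Order under a Lattice Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**—Model selection among neural nets classifies with regret O((log n/n)^{1/4}), in every dimension d, when the gradient of the conditional probability has an integrable Fourier transform. We ask what remains of this rate when the running time is O(n^τ) with τ independent of d. We give a randomized classifier with regret O(n^{−β}), where β = (1−o(1))(log₂ d)/d and τ = 1+o(1) as d → ∞. It needs no condition on the feature distribution. Conversely, assume that worst-case bounded distance decoding of lattices takes exponential time on a quantum computer. We show that every classifier then has β ≤ Cτ(log d)/d, in each fixed dimension d ≥ 2, even for uniform features. Under this assumption the best exponent for fixed τ > 1 is therefore of order (log d)/d. For bounded feature densities, one polynomial-time estimator attains this order together with the minimax rates over Sobolev classes of unknown smoothness and interaction order.

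**Index Terms**—Barron's class, computational complexity, curse of dimensionality, lattices, model selection, neural networks, nonparametric classification.

## I. Introduction

### A. The Cost of Computing an Adaptive Classifier

We observe $n$ independent copies $(X_i,Y_i)$ of a pair $(X,Y)\in[0,1]^d\times\{0,1\}$. Write $P$ for the law of $X$, $\|\cdot\|_P$ for the $L_2(P)$ norm, and $f(x)=\Pr(Y=1\mid X=x)$. The *regret* of a classifier is its mean error probability minus the Bayes error. Thresholding an estimator $\hat f$ at $1/2$ gives regret at most $2(E\|f-\hat f\|_P^2)^{1/2}$.

Yang [27] showed that one penalized likelihood estimator can escape the curse of dimensionality in two ways, without knowing which applies. If $f$ is a sum of $\alpha$-smooth functions of $r$ variables, its regret is $O(n^{-\alpha/(2\alpha+r)})$. If $f$ lies in Barron's Fourier class [6], its regret is $O((d\log n/n)^{1/4})$. Neither exponent involves $d$.

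Ease of computation is one of the reasons given in [27] for classifying through an estimate of $f$. The second rate, however, is obtained by global optimization over neural nets. A direct search through their inner weights takes time polynomial in $n$, but with a degree that grows with $d$. Has the curse been removed, or only moved from the sample size to the running time?

We answer this in the usual nonparametric regime: $d$ is fixed, $n\to\infty$, and multiplicative constants may depend arbitrarily on $d$.

1) In nearly linear time, Barron's class can be learned at the rate of a Lipschitz class in about $d/\log_2d$ variables, up to a logarithm. This is unconditional and holds for every $P$ (Theorem 1).

2) A classifier with time $O(n^\tau)$ and regret $O(n^{-\beta})$ in a single dimension $d$ yields a quantum algorithm for bounded distance decoding of all $N$-dimensional lattices. It runs in time $2^{O(\kappa N)}$, where $\kappa=\tau\log_2(4d)/(\beta d)$ (Theorem 2).

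If lattice decoding takes exponential quantum time, the time needed for regret $\epsilon$ is thus $\epsilon^{-\Theta(d/\log d)}$, although about $\epsilon^{-4}$ observations carry enough information. Low-order interactions have no such gap (Theorem 3).

### B. Earlier Work on Statistical and Computational Rates

The dimension-free risk bound is due to Barron [7]. Minimax rates for the Fourier classes are known up to logarithms; see [21] for a recent treatment. Fixed linear spaces need dimension $\epsilon^{-\Omega(d)}$ to approximate the class [6]. Bach [4] asked whether the adaptive guarantees of one-layer networks can be obtained in polynomial time.

Cryptographic lower bounds for learning networks and periodic ridge functions appear in [12], [13], [19], [24]; see [25] for recent related work. In these results the input dimension grows, so they do not restrict the exponent in a fixed dimension.

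The exchange of dimension for modulus in [10] does give hard problems in fixed dimension, and [15] treats general groups. There a lattice of dimension $N$ is encoded in a group of size $N^{\Omega(N)}$. In our setting this corresponds to accuracy $\epsilon=N^{-\Omega(N/d)}$, so even a lower bound of $2^N$ is only $\epsilon^{-o(1)}$. We need a group of size $2^{O(N)}$, with $d$ generators.

We obtain one by running Regev's iteration [23] along a random tower of lattices, with a classifier recovering one coset at each level. Towers have been used in algorithms for short vectors [2], [8], and reductions with exponential running time are studied in [1]. The closest analogue of our converse is the $k/\log k$ exponent for average-case $k$-SUM in [11].

Our estimator rests on the elimination method of Blum, Kalai and Wasserman [9]. Kalai, Mansour and Verbin [18] combined that method with boosting to learn parities under arbitrary distributions. We carry their idea over to mixtures of real frequencies under square loss. The greedy step follows [17] and [6], and its use of the current fit as a test function is related to [16].

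## II. Method of Estimation

### A. The Target Class and the Running Time

Let $\mathcal F_d(\varsigma)$ consist of the functions $f:[0,1]^d\to[0,1]$ with a representation

$$f(x)=\int e^{i\omega\cdot x}\,\tilde f(d\omega),\qquad \int|\omega|_1\,|\tilde f|(d\omega)\le\varsigma,$$

where $\tilde f$ is a finite complex measure.

A procedure is a classical randomized algorithm. It receives the sample and a test point, reads their binary digits as needed, and returns a prediction. Its running time includes training. We write $C_d$ for constants depending only on $d$.

For a function $g$ on the cube, let $\|g\|_A$ be the infimum of the total variations of the measures representing $g$ as above. Let $V(g)$ be the larger of $\|g\|_A$ and the Lipschitz constant of $g$ with respect to $|\cdot|_\infty$. Then

$$V(f)\le1+2\varsigma\qquad\text{for } f\in\mathcal F_d(\varsigma).\tag{1}$$

Indeed, the Lipschitz constant is at most $\varsigma$. The Fourier series of $|t|$ on $[-1,1]$ has coefficients of total mass one, so each coordinate function has $\|x_j\|_A\le1$. Since $\|\cdot\|_A$ is a Banach algebra norm,

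$$\|e^{i\omega\cdot x}-1\|_A\le\min\{2,e^{|\omega|_1}-1\}\le2|\omega|_1.$$

Now use $f=f(0)+\int(e^{i\omega\cdot x}-1)\tilde f(d\omega)$.

### B. Chains of Tables

Fix integers $1\le a\le d$ and $k\ge1$. Divide the coordinates into $a$ blocks of size at most $\lceil d/a\rceil$. Put $u(x)=(\lfloor kx_1\rfloor,\dots,\lfloor kx_d\rfloor)$.

A *chain* consists of $a$ tables. Table $j$ is indexed by the integer values of block $j$ with entries in $[-2^{j-1}k,2^{j-1}k]$. Each entry holds a sign $\sigma\in\{-1,1\}$ and a vector $t\in\mathbb Z^d$ with $|t|_\infty\le2^{j-1}k$.

To evaluate the chain at $x$, start from $u=u(x)$. For $j=1,\dots,a$, look up block $j$ of $u$ in table $j$ and replace $u$ by $u-t$. The output is the product of the $a$ signs encountered. After $j$ steps $|u|_\infty\le2^jk$, so every lookup is defined. The set $\mathcal H$ of chains satisfies

$$\log|\mathcal H|\le C_d\,k^{\lceil d/a\rceil}\log(2k).\tag{2}$$

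### C. Fitting One Chain

Given residuals $z_i\in[-1,1]$, start from the pairs $(u_i,z_i)$ with $u_i=u(X_i)$. At stage $j=1,\dots,a$, group the current pairs by block $j$ of $u_i$. In each group, do the following.

1) Draw a member $I$ uniformly. Set $t=u_I$, and draw a sign $\sigma$ with mean $z_I$.

2) Store $(t,\sigma)$ in table $j$.

3) Replace every pair $(u_i,z_i)$ in the group by $(u_i-t,\sigma z_i)$.

Unused table entries are $(0,1)$ and need not be stored. The work amounts to sorting the data $a$ times.

### D. The Estimator

For $n\ge3$, set

$$D_a=\lceil d/a\rceil+2^{a+2},\qquad k=\big\lfloor(n/\log n)^{1/(D_a+2)}\big\rfloor,\qquad T=k^{2^{a+2}}.$$

Note that $T\le n$. Write

$$L_n(F)=\frac1n\sum_i(Y_i-F(X_i))^2,\qquad \langle z,\phi\rangle_n=\frac1n\sum_iz_i\phi(X_i).$$

Begin with $F_0=0$. Given $F_t$, fit a chain $h$ to the residuals $z_i=Y_i-F_t(X_i)$. For each $\phi\in\{h,F_t\}$, form $F_t+\eta\phi$, where $\eta$ is the multiple of $1/n$ nearest to $\langle z,\phi\rangle_n$. Round the values of this function to the nearest point of $\{0,1/n,\dots,1\}$.

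Among these two candidates and $F_t$ itself, let $F_{t+1}$ be one with the smallest $L_n$. The estimator is $\hat f=F_T$.

## III. Main Results

### A. A Risk Bound of Resolvability Type

**Theorem 1.** *For $1\le a\le d$, the estimator $\hat f$ runs in time $n^{1+2^{a+2}/(D_a+2)}$, up to a constant and a power of $\log n$. For every distribution of $(X,Y)$ and every $n\ge3$,*

$$E\|f-\hat f\|_P^2\le\inf_g\left\{6\|f-g\|_P^2+C_d(1+V(g))^2\left(\frac{\log n}{n}\right)^{2/(2+D_a)}\right\},$$

*where the infimum is over real functions $g$. In particular, the plug-in classifier has regret $O((\log n/n)^{1/(2+D_a)})$, uniformly over $f\in\mathcal F_d(\varsigma)$ and all $P$.*

*Remarks:*

1) Let $D=\min_aD_a$. Then $D=(1+o(1))d/\log_2d$ as $d\to\infty$. For the upper bound take $a=\lfloor\log_2(d/\log_2^2d)\rfloor$. For the lower bound, a minimizer has $a\le\log_2d$ when $d$ is large. This also gives $2^{a+2}=o(D)$, so the exponent of the running time tends to one.

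2) A histogram gives the Lipschitz rate with $d$ in place of $D$. We have $D<d$ for $d\ge34$. The result concerns exponents, and we make no claim about practical sample sizes.

3) Neither $\varsigma$ nor $P$ is used. The random draws can be made with $O(\log n)$ fair bits each, at a cost of $O(1/n)$ in risk.

The proof uses two lemmas.

**Lemma 1.** *Fix the data and residuals, and let $\gamma=\sup_\omega|n^{-1}\sum_lz_le^{i\omega\cdot u(X_l)}|$. The chain fitted in Section II-C satisfies $E\langle z,h\rangle_n\ge\gamma^{2^a}$.*

*Proof:* Fix $\omega$. Let $\Gamma_j$ be the average of $z_le^{i\omega\cdot u_l}$ over the pairs after stage $j$. For a group $G$ at stage $j$, let $c_G$ be the corresponding average over $G$ before the update.

Given the earlier stages, the entry drawn for $G$ has $E[\sigma e^{-i\omega\cdot t}]=\overline{c_G}$. Hence

$$E[\Gamma_j\mid\text{earlier stages}]=\sum_G\frac{|G|}{n}|c_G|^2\ge|\Gamma_{j-1}|^2.$$

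It follows that $E\Gamma_j\ge|E\Gamma_{j-1}|^2$, and so $E\Gamma_a\ge|\Gamma_0|^{2^a}$.

Stage $j$ sets block $j$ of every $u_l$ to zero and keeps the earlier blocks at zero. Thus $\Gamma_a=\langle z,h\rangle_n$, with $z$ the original residuals. The construction does not depend on $\omega$, so we may take the supremum. ∎

The next lemma is a standard complexity regularization bound; compare [5].

**Lemma 2.** *Let $\mathcal G$ be a fixed finite set of functions with values in $[0,1]$. Any data-dependent, possibly randomized, choice $\hat s\in\mathcal G$ satisfies*

$$E\|f-\hat s\|_P^2\le3E[L_n(\hat s)-L_n(f)]+\frac{3\log|\mathcal G|}{n}.$$

*Proof:* For fixed $s$, put $\Delta=s(X)-f(X)$ and

$$Z=(Y-s(X))^2-(Y-f(X))^2=\Delta^2-2\Delta(Y-f(X)).$$

Hoeffding's lemma gives $E[e^{-Z}\mid X]\le e^{-\Delta^2/2}\le1-\Delta^2/3$. Therefore

$$E\exp\{n\|s-f\|_P^2/3-n(L_n(s)-L_n(f))\}\le1.$$

Sum over $s\in\mathcal G$, keep the term $s=\hat s$, and apply Jensen's inequality. ∎

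*Proof of Theorem 1:* Each of the $T$ rounds takes nearly linear time, which gives the time bound.

Fix $g$ with $V=V(g)<\infty$, and let $g_k(x)=g(u(x)/k)$. Then $|g_k-g|\le V/k$. The sequence

$$\Delta_t=(L_n(F_t)-L_n(g_k))_+$$

is nonincreasing. In round $t$, let $z$ be the residuals and let $\gamma$ be as in Lemma 1. Convexity of the loss and the Fourier representation of $g$ give

$$L_n(F_t)-L_n(g_k)\le2\langle z,g_k-F_t\rangle_n\le2V\gamma+2|\langle z,F_t\rangle_n|.$$

So at least one of $\gamma$ and $|\langle z,F_t\rangle_n|$ is at least $\Delta_t/(2V+2)$. Both are at most one.

If $|\phi|\le1$ and $c=\langle z,\phi\rangle_n$, then

$$L_n(F_t+\eta\phi)\le L_n(F_t)-c^2+(\eta-c)^2.$$

Clipping to $[0,1]$ does not increase the loss, and rounding increases it by at most $1/n$. Each candidate therefore lowers the loss by at least $c^2-2/n$. With $p=2^{a+1}$, Lemma 1 yields

$$E[L_n(F_t)-L_n(F_{t+1})]\ge E\left(\frac{\Delta_t}{2V+2}\right)^p-\frac2n.$$

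The total decrease is at most one, and $T=k^{2p}\le n$. Summing over $t<T$ and using Jensen's inequality, we get

$$E\Delta_T\le(2V+2)(3/T)^{1/p}\le4(V+1)k^{-2}.$$

The function $F_T$ is determined by $T$ choices of $\phi$ and $\eta$. By (2), it belongs to a fixed set $\mathcal G$ with

$$\log|\mathcal G|\le T\log\big((|\mathcal H|+1)(2n+1)\big)\le C_dk^{D_a}\log n\le C_d\,nk^{-2}.$$

Since $E[L_n(g_k)-L_n(f)]=\|f-g_k\|_P^2$, Lemma 2 gives

$$E\|f-\hat f\|_P^2\le6\|f-g\|_P^2+\{6V^2+12(V+1)+C_d\}k^{-2}.$$

Substituting $k$ proves the risk bound. The last assertion follows from (1). ∎

### B. A Converse

A *lattice* $M\subset\mathbb R^N$ is the set of integer combinations of a basis of $\mathbb R^N$. Let $\lambda_1(M)$ be the Euclidean length of its shortest nonzero vector. For $\delta<\lambda_1(M)/2$, to *decode $M$ at radius $\delta$* is to find the nearest lattice point to any given $y$ within distance $\delta$ of $M$. Inputs consist of an integer basis and a rational target, with length bounded by a fixed polynomial in $N$.

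**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Fix $d\ge1$, $\varsigma>0$ and $0<\beta\le1\le\tau$. Suppose a classifier runs in time $O(n^\tau)$ and, for uniform $X$, has regret $O(n^{-\beta})$ uniformly over $\mathcal F_d(\varsigma)$. Then a quantum algorithm decodes every $N$-dimensional lattice at radius $\lambda_1/(400d)$, with probability at least $2/3$, in time*

$$O(2^{C_1\kappa N}),\qquad\kappa=\frac{\tau\log_2(4d)}{\beta d}.$$

Theorem 2 is unconditional and is proved in Section IV. To turn it into a lower bound we need the following unproved hypothesis.

**Assumption 1.** For some $c_0>0$, no quantum algorithm with running time $O(2^{c_0N})$ decodes all lattices of all large dimensions $N$ at radius $\lambda_1/\log N$ with probability at least $2/3$.

This is a worst-case assumption. It is implied by the same assumption at radius $\lambda_1/N^c$, for any fixed $c>0$. That is the regime of lattice cryptography, where to our knowledge only exponential-time algorithms are available.

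Let $\beta_\tau(d)$ be the supremum of the $\beta\le1$ for which some classifier with time $O(n^\tau)$ has regret $O(n^{-\beta})$ uniformly over $\mathcal F_d(\varsigma)$.

**Corollary 1.** *Under Assumption 1 there is a constant $C$, depending only on $c_0$, such that $\beta_\tau(d)\le C\tau(\log_2d)/d$ for all $d\ge2$, $\tau\ge1$ and $\varsigma>0$. For each fixed $\tau>1$, as $d\to\infty$,*

$$(1-o(1))\frac{\log_2d}{d}\le\beta_\tau(d)\le C\tau\frac{\log_2d}{d}.$$

*This holds both when $P$ is known to be uniform and when $P$ is arbitrary and unknown. The left inequality does not need Assumption 1.*

*Proof:* For large $N$ we have $\log N\ge400d$. Theorem 2 and Assumption 1 therefore force $C_1\kappa>c_0$. The left inequality follows from Theorem 1 and its first remark. ∎

*Remarks:*

1) Under Assumption 1, any classifier with the dimension-free rate in [27] needs $\tau\ge cd/\log d$. We do not determine the smallest $\tau$ for that rate, or the leading constant of $\beta_\tau(d)$.

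2) In [27] the Fourier measure is required to have a density. The converse holds for that class too. The hard functions below are trigonometric polynomials with coefficients of total mass at most one. Multiply them by a widely dilated smooth cutoff equal to one on the cube. The product has a Fourier density, with first moment at most $C_d\varsigma$ plus an arbitrarily small amount, and $\varsigma$ is arbitrary.

3) Both bounds extend to one-layer rectified networks with bounded weights, as in [4]. Consider $g=\eta_0+\sum_j\eta_j(w_j\cdot x+b_j)_+$ with $|w_j|_1+|b_j|\le1$. Then $V(g)\le\sum_{j\ge0}|\eta_j|$, so Theorem 1 applies. By Taylor's formula, $\cos(2\pi\xi\cdot x)$ is a uniform limit of such networks with outer weights of total size $O(1+|\xi|_1^2)$. For the converse it thus suffices to take the amplitude $\theta$ in Lemma 4 of order $R^{-2}$. This changes only absolute constants in the exponents.

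## IV. From Classification to Lattice Decoding

We begin with a decoder whose radius is exponentially small relative to $\lambda_1$. We then move through $N$ successively denser lattices. A decoder for one lattice provides random vectors, and these are turned into classification data. The classifier uses the data to decode the next lattice, gaining a factor of two in relative radius.

Throughout this section $d$ is fixed and $N$ is a large multiple of $d$. Put $m=N/d$. Choose a prime $R$ with $(4d)^m\le R\le2(4d)^m$, and let $q=R^{1/m}$. Thus $4d\le q\le8d$ and $R^d=q^N$.

### A. Known Results

The dual lattice $\Lambda^*$ consists of the $v$ with $v\cdot w\in\mathbb Z$ for all $w\in\Lambda$. Let $\mathcal D(\Lambda,\delta)$ be the distribution on $\Lambda^*$ with probabilities proportional to $\exp(-\pi\delta^2|v|^2/N)$. We use three published facts.

**(F1)** In polynomial time one can approximate $\lambda_1$ within a factor $2^{N/2}$ [20]. One can also find a lattice point whose distance to a target is within a factor $2^{N/2}$ of the minimum [3].

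**(F2)** The nearest lattice point can be found in time $2^{O(N)}$ [22].

**(F3)** Suppose a classical circuit decodes $\Lambda$ at radius $\delta<\lambda_1(\Lambda)/2$. A polynomial-time quantum algorithm with access to this circuit produces a draw within total variation distance $O(2^{-c_1N})$ of $\mathcal D(\Lambda,\delta)$, where $c_1>0$ is absolute. Its queries have polynomial bit length. This is [23, Lemma 3.14] at radius $\delta/\sqrt2$, with the error bound obtained in its proof.

Quantum computation enters only through (F3).

### B. A Tower of Lattices

**Lemma 3.** *Given $M$, one can construct in randomized polynomial time lattices*

$$R^dM=M_0\subset M_1\subset\dots\subset M_N=M$$

*with $M_{i+1}/M_i\cong\mathbb Z_R^d$, together with $d$ generators of each quotient. With probability $1-O(N2^{-N})$,*

$$\lambda_1(M_i)\ge\tfrac16\,q^{N-i}\lambda_1(M)\qquad\text{for all } i.\tag{3}$$

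*Proof:* Choose a uniformly random ordered basis of the vector space $M/RM$ over $\mathbb Z_R$. For $0\le j\le m$, let $K_j$ be generated by $RM$ and representatives of the first $jd$ basis vectors. Then $K_0=RM$ and $K_m=M$.

Let $\rho=q^{m-j}/6$. We claim that $\lambda_1(K_j)\ge\rho\lambda_1(M)$ except with probability $2^{-N}$. This is clear if $\rho\le1$.

Otherwise, a volume comparison shows that $M$ has at most $(3\rho)^N$ points shorter than $\rho\lambda_1(M)$. No nonzero such point lies in $RM$, because $\rho<R$. Each therefore belongs to $K_j$ with probability

$$\frac{R^{jd}-1}{R^N-1}\le R^{jd-N}=(6\rho)^{-N}.$$

The union bound proves the claim. Now set $M_{lm+j}=R^{d-1-l}K_j$ for $0\le l<d$ and $0\le j\le m$. These definitions agree where they overlap, and (3) follows. ∎

### C. Classification Data from a Decoding Problem

We may assume that $\varsigma\le1$ and that $\varsigma$ is rational.

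**Lemma 4.** *Let $\Lambda\subset\Lambda'$ be lattices with $\Lambda'/\Lambda\cong\mathbb Z_R^d$, generated by $b_1,\dots,b_d$. Let $\delta\le\lambda_1(\Lambda')/4$. Suppose*

$$y\in\Lambda+\sum_js_jb_j+\varepsilon,\qquad s\in\mathbb Z_R^d,\qquad|\varepsilon|\le\frac{\delta}{2d}.$$

*From $y$, an index $j$, a guess $c\in\mathbb Z_R$ and one draw $v\sim\mathcal D(\Lambda,\delta)$, one can generate a pair $(X,Y)$ in time $R\cdot\mathrm{poly}(N)$. Its law is within $O(4^{-N})$, in total variation, of a law with uniform $X$ and a conditional probability $f$ such that:*

*1) if $c\ne s_j$, then $f\equiv1/2$;*

*2) if $c=s_j$ and $N$ is large, then $f\in\mathcal F_d(\varsigma)$ and $\int|f-1/2|\,dx\ge2R^{-3}$.*

*Proof:* Let $\psi(z)=\exp(-\pi N|z|^2/\delta^2)$, and write $\psi(S)=\sum_{z\in S}\psi(z)$. Poisson summation gives

$$Ee^{2\pi iv\cdot z}=\psi(\Lambda+z)/\psi(\Lambda).\tag{4}$$

The points of $\Lambda'+\varepsilon$ are $4\delta$-separated, and all except $\varepsilon$ have length at least $3\delta$. At most $((l+3)/2)^N$ of them are shorter than $(l+1)\delta$. Hence

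$$\sum_{w\in\Lambda'\setminus\{0\}}\psi(w+\varepsilon)\le\sum_{l\ge3}\left(\frac{l+3}{2}\right)^Ne^{-\pi Nl^2}\le4^{-N}.\tag{5}$$

The same holds with $0$ in place of $\varepsilon$.

Put $A=(v\cdot b_1,\dots,v\cdot b_d)\bmod1$. Since each $Rb_l\in\Lambda$, the vector $A$ lies in the grid $(R^{-1}\mathbb Z/\mathbb Z)^d$. By (4) and (5),

$$\sum_{t\in\mathbb Z_R^d}\left|Ee^{2\pi i(v\cdot\varepsilon+t\cdot A)}-\psi(\varepsilon)\mathbf 1\{t=0\}\right|\le2\cdot4^{-N}.$$

Fourier inversion then gives, at every grid point $z$,

$$\left|R^dE\big[e^{2\pi iv\cdot\varepsilon}\mathbf 1\{A=z\}\big]-\psi(\varepsilon)\right|\le2\cdot4^{-N}.\tag{6}$$

Taking $\varepsilon=0$ shows that $A$ is nearly uniform.

*The label.* Let $\theta=\varsigma/(8dR)$. Draw $U$ uniformly from $\mathbb Z_R$, and obtain $A'$ by adding $U/R$ to coordinate $j$ of $A$, modulo one. Set $Y=1$ with probability

$$\tfrac12+\theta\cos2\pi(v\cdot y+Uc/R).$$

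Modulo one,

$$v\cdot y+Uc/R=s\cdot A'+v\cdot\varepsilon+U(c-s_j)/R.$$

Apply (6) for each value of $U$ and average. Up to $O(4^{-N})$ in total variation, $A'$ is uniform on the grid and

$$\Pr(Y=1\mid A')=\tfrac12+\theta\psi(\varepsilon)\mathbf 1\{c=s_j\}\cos(2\pi s\cdot A').\tag{7}$$

*The feature.* Let $X=A'+W\bmod1$, where $W$ is independent with the Fejér density

$$\Phi(x)=\sum_{\xi\in\mathbb Z^d}w_\xi e^{2\pi i\xi\cdot x},\qquad w_\xi=\prod_{l=1}^d(1-|\xi_l|/R)_+.$$

For $t\in\mathbb Z_R^d$, summation over the grid gives

$$R^{-d}\sum_ze^{2\pi it\cdot z}\Phi(x-z)=\sum_{\xi\equiv t\ (\mathrm{mod}\ R)}w_\xi e^{2\pi i\xi\cdot x}.$$

For $t=0$ the right side is one. Thus under (7) the feature $X$ is exactly uniform, and

$$f(x)=\tfrac12+\theta\psi(\varepsilon)\mathbf 1\{c=s_j\}\sum_{\xi\equiv s\ (\mathrm{mod}\ R)}w_\xi\cos(2\pi\xi\cdot x).$$

This proves 1).

The nonzero weights in this sum number at most $2^d$ and add up to one. Their frequencies satisfy $|\xi|_1\le dR$. So the first Fourier moment of $f$ is at most $2\pi dR\theta\le\varsigma$.

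Also $\psi(\varepsilon)\ge e^{-\pi N/(4d^2)}\ge1/R$. When $c=s_j$, integrating against the cosine with the largest weight gives

$$\int|f-1/2|\,dx\ge2^{-d-1}\theta/R\ge2R^{-3}$$

for large $N$. This proves 2).

Each coordinate of $W$ has density at most $R$ and can be generated by rejection sampling. We compute to polynomially many bits and continue the digits of $X$ with fair coins on demand. This adds $O(4^{-N})$ to the error. ∎

### D. Proof of Theorem 2

Let $\kappa_0=\min(c_1,1)/13$. If $\kappa\ge\kappa_0$, the conclusion follows from (F2) once $C_1$ is large enough. The same fact handles bounded $N$. So assume that $\kappa<\kappa_0$ and that $N$ is large.

We can make $N$ a multiple of $d$ by adjoining fewer than $d$ long orthogonal basis vectors. The prime $R$ can be found by exhaustive search. Note that

$$R^{\tau/\beta}=O(2^{\kappa N}).\tag{8}$$

*Step 1: The radii.* By (F1), we can list $O(N)$ numbers, one of which is an $\ell$ with $\lambda_1(M)/2\le\ell\le\lambda_1(M)$. We run the algorithm for each number and keep the closest lattice point found. It suffices to analyze a correct $\ell$.

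Construct the tower of Lemma 3, and suppose that (3) holds. Put

$$\delta_i=\frac{\ell}{24q}\left(\frac q2\right)^{N-i},\qquad0\le i\le N.$$

For $i<N$ we have

$$\delta_i\le\lambda_1(M_{i+1})/4,\qquad\delta_{i+1}\le\delta_i/(2d).\tag{9}$$

At the two ends, $\delta_0\le2^{-N}\lambda_1(M_0)$ and $\delta_N\ge\lambda_1(M)/(384d)$. By (F1), $M_0$ can be decoded at radius $\delta_0$ in polynomial time.

We build, by induction, a classical circuit that decodes $M_i$ at radius $\delta_i$. These circuits need only handle the given target and the queries made in (F3), after subtraction of at most $N$ coset representatives. All such points can be encoded in $B=\mathrm{poly}(N)$ bits, where $B$ is fixed in advance.

*Step 2: Testing a guess.* Suppose for now that exact independent draws from $\mathcal D(M_i,\delta_i)$ are available. Let $y$ be within $\delta_{i+1}$ of $M_{i+1}$. By (9), Lemma 4 applies with $\Lambda=M_i$, $\Lambda'=M_{i+1}$ and $\delta=\delta_i$.

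Take $n=R^{\lceil4/\beta\rceil}\le R^{5/\beta}$. The regret of the classifier is then $O(R^{-4})$, which is at most $R^{-3}$ for large $N$. A *trial* for $(j,c)$ generates $n+1$ independent pairs by Lemma 4, trains on the first $n$, and checks the prediction of the last label.

Under the ideal law in Lemma 4, a trial succeeds with probability exactly $1/2$ if $c\ne s_j$. If $c=s_j$, the Bayes accuracy is $1/2+\int|f-1/2|\,dx$, so a trial succeeds with probability at least $1/2+R^{-3}$. The actual probabilities differ from these by $O(n4^{-N})$. By (8), this is less than $R^{-3}/4$.

*Step 3: A circuit for the next lattice.* For each of the $dR$ pairs $(j,c)$, run $J=16R^6(B+N)$ independent trials. Accept the guess if the fraction of successes exceeds $1/2+R^{-3}/2$. For fixed $y$, Hoeffding's inequality bounds the probability of a wrong decision by $e^{-2(B+N)}$.

Use the same draws and coins for all $y$. By a union bound, with probability at least $1-2^{-N}$ every decision is right for every admissible $B$-bit input. Fixing the draws and coins gives a deterministic circuit that computes $s$ from $y$.

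The point $y-\sum_js_jb_j$ lies within $\delta_{i+1}\le\delta_i$ of $M_i$. One call to the decoder for $M_i$ therefore completes a decoder for $M_{i+1}$.

Simulating the classifier by a circuit has polynomial overhead, with an absolute exponent. So each level adds $R^{O(\tau/\beta)}\mathrm{poly}(N)$ gates, with an absolute constant in the exponent. The sizes add over the levels, because the preceding decoder is called only once.

*Step 4: Supplying the draws.* Level $i+1$ needs

$$dRJ(n+1)\le R^{12/\beta}\mathrm{poly}(N)$$

draws. We generate them by (F3) from the decoder for $M_i$ and store them as classical data.

By (8), using these in place of exact draws changes the probability that all the circuits are correct by at most $2^{(12\kappa-c_1)N}\mathrm{poly}(N)$. This tends to zero. Hence the final circuit decodes $M$ at radius $\delta_N$ with probability $1-o(1)$.

The total time is $R^{O(\tau/\beta)}\mathrm{poly}(N)$. By (8), this is $O(2^{C_1\kappa N})$ for an absolute $C_1$. ∎

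## V. Adaptation in Polynomial Time

We return to the problem of [27], where the type of the target class is unknown. For integers $1\le r\le d$ and $\alpha\ge1$, let $S_r(\alpha;C)$ consist of the conditional probabilities

$$f(x)=\sum_{|I|=r}g_I(x_I),$$

where each $g_I$ has norm at most $C$ in the Sobolev space $W_2^\alpha([0,1]^r)$.

**Theorem 3.** *There is an absolute constant $\tau_0$ such that, for every $d$, a single estimator $\check f$ with running time $O(n^{\tau_0})$ has both of the following properties.*

*1) If $P$ has a bounded density, then for all $r$, $\alpha$ and $C$,*

$$\sup_{f\in S_r(\alpha;C)}E\|f-\check f\|_P^2=O\big(n^{-2\alpha/(2\alpha+r)}\big).$$

*2) For every $P$ and $\varsigma$, with $D=\min_aD_a=(1+o(1))d/\log_2d$,*

$$\sup_{f\in\mathcal F_d(\varsigma)}E\|f-\check f\|_P^2=O\big((\log n/n)^{2/(2+D)}\big).$$

*The square roots of these rates bound the regret of the plug-in classifier.*

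The rates in 1) are minimax when the density is also bounded away from zero [26], [27]. Under Assumption 1, the exponent in 2) has the best possible order for this running time. This is so even among procedures that are told that $f\in\mathcal F_d(\varsigma)$ and that $P$ is uniform.

*Proof of Theorem 3:* We use a result of Forster and Warmuth [14]. For labels in $[0,1]$ and any linear space $S$ of functions, their modified least squares predictor has risk at most

$$\inf_{s\in S}\|f-s\|_P^2+\frac{2\dim S}{n}.\tag{10}$$

Its value at $X_{n+1}$ is $(1-H_{n+1,n+1})\sum_{i\le n}H_{n+1,i}Y_i$. Here $H$ is the orthogonal projection onto $\{(s(X_i))_{i\le n+1}:s\in S\}$.

Consider each triple $(r,\alpha,m)$ with $m$ a power of two and $(\alpha m)^r\le n$. Take the sums of functions of $r$ variables that are polynomials of coordinate degree less than $\alpha$ on each cell of side $1/m$. This space has dimension at most $\binom dr(\alpha m)^r$. Evaluate its members after rounding $x$ down to $\lceil2\log_2n\rceil$ binary digits.

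Fit these models on the first half of the sample, and clip the fits to $[0,1]$. Add the estimator of Theorem 1 with the best $a$, fitted on the same half. Let $\check f$ be the candidate with the least square loss on the second half.

There are $O(n^2)$ candidates. Each linear fit requires exact rational linear algebra on matrices with $O(n)$ rows and columns and entries of $O(n\log n)$ bits. So the running time is polynomial, with an absolute exponent.

By Lemma 2, applied conditionally on the first half, the risk of $\check f$ is at most three times that of any candidate plus $O(\log n/n)$. Part 2) now follows from Theorem 1.

For part 1), project each $g_I$ in $L_2$ onto the piecewise polynomials. The Bramble–Hilbert lemma bounds the error by $O(m^{-\alpha})$. Rounding keeps almost every $x$ in its cell. By equivalence of norms on polynomials of fixed degree, it changes the projection by $O(m/n^2)$ in $L_2$.

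As the density is bounded, (10) is therefore $O(m^{-2\alpha}+m^r/n)$. Taking $m$ of order $n^{1/(2\alpha+r)}$ gives the stated rate. ∎
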